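\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\renewcommand{\aa}{\mathfrak a}
\newcommand{\bb}{\mathfrak b}
\newcommand{\J}{\mathbf J}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Cointegration in large VARs: all sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

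\begin{document}
\maketitle

\begin{abstract}
Bykhovskaya and Gorin showed that a modified Johansen cointegration statistic for an $N$-dimensional Gaussian VAR($k$), observed over $T$ periods, has an Airy$_1$ limit when $T/N$ stays in a compact subset of $(k+1,\infty)$. We remove this restriction. As $N\to\infty$, the Airy$_1$ limit holds if and only if $T-(k+1)N\to\infty$, with no upper bound on $T$. When $T-(k+1)N$ is fixed, the limit is the hard-edge point process. Both facts come from a coupling with the Jacobi ensemble whose \emph{relative} error is $O(N^{-1}\ln^7N)$, uniformly in $T$. For $k=1$ the Airy$_1$ limit also holds for Johansen's unmodified statistics whenever $T-2N\to\infty$. As a consequence, the classical Brownian functionals behind the maximum eigenvalue test converge to the Tracy--Widom law as the dimension grows.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

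A non-stationary vector time series is cointegrated if some linear combination of its coordinates is stationary \cite{EG}. The standard test, due to Johansen \cite{J88,J91}, uses the sample canonical correlations between the increments and the lagged levels of the series. Its critical values come from the limit in which the sample size $T$ grows and the dimension $N$ is fixed. They are unreliable when $N$ is large. Onatski and Wang \cite{OW18,OW19} explained this by letting $N$ and $T$ grow proportionally and finding the first-order limits of the correlations.

The fluctuations were found by Bykhovskaya and Gorin \cite{BG1}. For a Gaussian VAR(1) without cointegration and $T/N\in[2+\gamma_1,\gamma_2]$, they proved that the largest correlations of suitably de-trended data converge to the Airy$_1$ point process. In \cite{BG2} they extended the result to VAR($k$), with $T/N$ in a compact subset of $(k+1,\infty)$. These are the closest results to ours; the survey \cite[Chapter 5]{BG3} gives an overview.

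Both ends of the excluded range occur in practice. Daily prices of a few dozen assets give $T/N$ in the tens or hundreds, while an annual panel may have $T$ barely above $2N$. There is also a theoretical gap. The fixed-$N$ theory and the proportional theory describe the same statistic, so one expects them to agree when $1\ll N\ll T$. The two regimes are compared at first order in \cite{OW18}, and a remark in \cite{BG1} indicates that the argument there could be adapted to $T/N\to\infty$. A theorem for bounded $T/N$, however, says nothing about the large $N$ behavior of Johansen's classical limit laws.

\subsection{Results}

We determine the limit for every sequence $T=T(N)>(k+1)N$. The Airy$_1$ limit, with the constants of \cite{BG1,BG2}, holds exactly when $T-(k+1)N\to\infty$. This difference may grow arbitrarily slowly or arbitrarily fast. When it is fixed we identify a different limit, which has a closed form for the shortest admissible sample.

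For $k=1$ we then remove the de-trending and treat four standard versions of Johansen's statistic. Since $T$ has no upper bound, we may let $T\to\infty$ first. This shows that the classical limit law of the maximum eigenvalue statistic is, for large $N$, that of
$$
(1+\sqrt2)^2N+2^{-1/6}(1+\sqrt2)^{4/3}N^{1/3}\bigl(\aa_1+o_P(1)\bigr),
$$
where $\aa_1$ has the Tracy--Widom distribution $F_1$.

\subsection{Techniques}

We start from the main discovery of \cite{BG1}: if the cyclic shift of time is replaced by a uniformly random orthogonal matrix, the correlations form a Jacobi ensemble. In \cite{BG1} the replacement is shown to move them by at most $N^{-1+\epsilon}$. Their fluctuations are of order $N^{1/3}/T$ in long samples and $N^{-2}$ in the shortest ones, so this bound does not suffice at either end. We need a bound on the relative error.

In long samples the obstacle is that the summation operator is very large at low frequencies. We cancel the low-frequency part of the perturbation by a linear combination of the data. In short samples we perturb the noise together with the shift. The change of the noise is small in total variation, and it turns the additive perturbation into a multiplicative one. This step uses an idea of Tao and Vu \cite{TV}: set aside some columns of a nearly square matrix and project them on the orthogonal complement of the others.

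\subsection{Outline of the paper}

Section \ref{S_setting} defines the model and the test. Section \ref{S_results} states the main theorem, and Section \ref{S_outline} states the coupling behind it. Section \ref{S_ext} treats the unmodified statistics, and Section \ref{S_concl} lists open questions. The proofs are in the Appendix.

\section{Setting}\label{S_setting}

\subsection{Model}

Fix $k\ge1$ and consider the $N$-dimensional process
\begin{equation}\label{var}
\Delta X_t=\mu+\sum_{i=1}^{k-1}\Gamma_i\Delta X_{t-i}+\Pi X_{t-k}+\eps_t,\qquad t=1,\dots,T .
\end{equation}
Here $\Delta X_t=X_t-X_{t-1}$, the initial values are deterministic, and the $\eps_t$ are i.i.d.\ $\mathcal N(0,\Lambda)$ with an arbitrary positive definite $\Lambda$. We work under the null hypothesis of \cite{BG1,BG2},
$$
H_0:\quad \Pi=\Gamma_1=\dots=\Gamma_{k-1}=0 .
$$
For $k=1$ this is the hypothesis of no cointegration.

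\subsection{Cointegration test}\label{S_test}

The following procedure is that of \cite{BG2}, and for $k=1$ that of \cite{BG1}.

\textbf{Step 1.} Put $\tilde X_t=X_{t-1}-\frac{t-1}{T}(X_T-X_0)$ for $1\le t\le T$.

\textbf{Step 2.} Regress $\Delta X_t$ and $\tilde X_{t-k+1}$ on $1,\Delta X_{t-1},\dots,\Delta X_{t-k+1}$, reducing all time indices modulo $T$ to $\{1,\dots,T\}$.

\textbf{Step 3.} Let $\lambda_1\ge\dots\ge\lambda_N$ be the squared sample canonical correlations between the two sets of residuals. The test statistic is $\sum_{i=1}^r\ln(1-\lambda_i)$, with $r$ fixed.

\medskip
If $T\le(k+1)N$, a dimension count shows that the statistic is infinite or undefined. We therefore assume throughout that
$$
m:=T-1-(k+1)N\ge0 .
$$

\section{Asymptotic results}\label{S_results}

\subsection{Large $N$ limit of the test}

Two point processes appear. The Airy$_1$ process $\aa_1>\aa_2>\cdots$ is the limit in law of $N^{1/6}(\mu_i-2\sqrt N)$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of an $N\times N$ GOE matrix with off-diagonal variance $1$. The hard-edge process $0<\bb_1^{(m)}<\bb_2^{(m)}<\cdots$ is the limit in law of $N$ times the smallest eigenvalues of $\Psi^*\Psi$, where $\Psi$ is an $(N+m)\times N$ matrix of i.i.d.\ $\mathcal N(0,1)$ entries \cite{RR}. The star denotes transposition.

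Set
\begin{gather*}
\p=2,\qquad \q=\frac TN-k,\qquad \lambda_\pm=\frac{\bigl(\sqrt{\p(\p+\q-1)}\pm\sqrt\q\bigr)^2}{(\p+\q)^2},\\
c_1(N,T)=\ln(1-\lambda_+),\qquad c_2(N,T)=-\frac{2^{2/3}\lambda_+^{2/3}(\p+\q)^{-2/3}}{(1-\lambda_+)^{1/3}(\lambda_+-\lambda_-)^{1/3}} .
\end{gather*}

\begin{theorem}\label{T_main}
Fix $k$ and $r$, and assume $H_0$. Let $N\to\infty$, and let $T=T(N)>(k+1)N$ be arbitrary.
\begin{enumerate}
\item[(I)] If $m\to\infty$, then
$$
\left(\frac{\ln(1-\lambda_i)-c_1(N,T)}{N^{-2/3}c_2(N,T)}\right)_{i=1}^r\xrightarrow{d}(\aa_i)_{i=1}^r .
$$
In particular, $\bigl(\sum_{i\le r}\ln(1-\lambda_i)-rc_1\bigr)/(N^{-2/3}c_2)\xrightarrow{d}\sum_{i\le r}\aa_i$.
\item[(II)] If $m$ is fixed, then $\bigl(2N^2(1-\lambda_i)\bigr)_{i=1}^r\xrightarrow{d}(\bb_i^{(m)})_{i=1}^r$.
\item[(III)] If $m$ does not tend to infinity, then no deterministic centering and scaling of $\ln(1-\lambda_1)$ converges in law to $\aa_1$.
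\end{enumerate}
\end{theorem}

Part (I) remains true if $\p$ and $\q$ are shifted by $O(1/N)$, as they are in \cite{BG1}. Thus it contains the main theorem of \cite{BG1} and \cite[Theorem 9]{BG2}.

\subsection{Discussion}

By part (I), the Airy$_1$ critical values give the correct asymptotic size as soon as $N$ and $T-(k+1)N$ are both large. The user does not need to decide whether $N$ and $T$ are comparable. The scale $N^{-2/3}|c_2|$ is equivalent to $(2/m)^{2/3}$ when $1\ll m\ll N$, and is of order $N^{1/3}/T$ when $T\gg N$.

Part (II) supplies critical values for the remaining samples. For $T=(k+1)N+1$, Edelman's formula \cite{Ed} for the law of $\bb_1^{(0)}$ gives
$$
\lim_{N\to\infty}\Prob\bigl(2N^2(1-\lambda_1)>t\bigr)=e^{-t/2-\sqrt t},\qquad t\ge 0 .
$$

\section{Outline of the proofs}\label{S_outline}

\subsection{Jacobi ensemble}

As in \cite{BG1}, $\J(N;p,q)$ is the law on real symmetric $N\times N$ matrices $0<M<I$ with density proportional to $\det(M)^{p-1}\det(I-M)^{q-1}$. We write $x_1\ge\dots\ge x_N$ for the eigenvalues of $\J(N;\frac N2,\frac{m+1}2)$. They are distributed as the eigenvalues of
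\begin{equation}\label{wishart}
W_1(W_1+W_2)^{-1},
\end{equation}
where $W_1,W_2$ are independent standard $N\times N$ Wishart matrices with $n_1=2N-1$ and $n_2=N+m$ degrees of freedom. We use the scale $\logit x=\ln\frac{x}{1-x}$, which Johnstone \cite{Jo} used for this ensemble.

\subsection{Sketch of the proof of Theorem \ref{T_main}}

\begin{theorem}\label{T_coupling}
Assume $H_0$. There is $C=C(k)$ such that for all $N\ge2$ and all $T>(k+1)N$ the variables $\lambda_i$ and $x_i$ can be coupled so that
$$
\Prob\left(\max_{1\le i\le N}|\logit\lambda_i-\logit x_i|>C\frac{\ln^7N}{N}\right)\le\frac{C}{\sqrt{\ln N}} .
$$
\end{theorem}

The $\lambda_i$ are squared cosines of the angles between a block Krylov space $\K$ of the cyclic shift $F$ and the space $(I-F)^{-1}\K$. Proposition \ref{P_long} compares these angles with those of the Jacobi ensemble. It bounds the relative error of the cosines and the absolute error of the sines, which is enough when $m\ge N/\ln^3N$. For smaller $m$, Proposition \ref{P_short} bounds the relative error of the tangents.

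On the logit scale the largest $x_i$ fluctuate on a scale of at least $cN^{-2/3}$, so Theorem \ref{T_coupling} reduces Theorem \ref{T_main} to the Jacobi ensemble. Its edge limits were found by Holcomb and Moreno Flores \cite{HM}, except when $1\ll m\ll N$. We supply that case in Section \ref{A_jacobi}.

\section{Extensions}\label{S_ext}

\subsection{Johansen's statistics without de-trending}

Let $k=1$. Let $\mathbf D$ and $\mathbf L$ be the $T\times N$ matrices with rows $\Delta X_t^*$ and $X_{t-1}^*$. Put $\mathbf 1=(1,\dots,1)^*$ and $\mathbf t=(1,\dots,T)^*$, and let $\PP$ be the orthogonal projector on $\mathbf 1^\perp$. Four standard versions of Johansen's procedure \cite{J95} use the canonical correlations between the column spans of
\begin{enumerate}
\item[(a)] $\mathbf D$ and $\mathbf L$ (no deterministic terms);
\item[(b)] $\mathbf D$ and $[\mathbf L,\mathbf 1]$ (restricted constant);
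\item[(c)] $\PP\mathbf D$ and $\PP\mathbf L$ (unrestricted constant);
\item[(d)] $\PP\mathbf D$ and $\PP[\mathbf L,\mathbf t]$ (restricted trend).
\end{enumerate}

\begin{theorem}\label{T_johansen}
Let $k=1$ and $\Pi=0$, and in cases (a), (b) let $\mu=0$. If $N\to\infty$ and $T-2N\to\infty$, then in all four cases the largest squared canonical correlations satisfy the conclusion of Theorem \ref{T_main}(I), with the same $c_1$ and $c_2$.
\end{theorem}

\subsection{The classical limit laws}

Let $B$ be a standard $N$-dimensional Brownian motion on $[0,1]$, and let $\bar B=B-\int_0^1B$. For fixed $N$ and $T\to\infty$, the squared correlations multiplied by $T$ converge in law to the eigenvalues $\nu_1\ge\dots\ge\nu_N$ of
$$
\int_0^1 dB\,\Phi^*\left(\int_0^1\Phi\Phi^*\,dt\right)^{-1}\int_0^1\Phi\,dB^* ,
$$
see \cite{J88,J91,J95}. Here $\Phi=B$ in case (a), $\Phi=(B,1)$ in case (b), and $\Phi=(\bar B,t-\frac12)$ in case (d). In case (c), $\Phi=\bar B$ if $\mu=0$, and $\Phi=(\bar B_1,\dots,\bar B_{N-1},t-\frac12)$ otherwise.

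\begin{corollary}\label{C_brownian}
For each of these five choices of $\Phi$ and each $r$, as $N\to\infty$,
$$
\left(\frac{\nu_i-(1+\sqrt2)^2N}{2^{-1/6}(1+\sqrt2)^{4/3}N^{1/3}}\right)_{i=1}^r\xrightarrow{d}(\aa_i)_{i=1}^r .
$$
\end{corollary}

\section{Conclusion}\label{S_concl}

Under $H_0$, the large $N$ limit of the test is decided by the single number $T-(k+1)N$. For $k=1$, letting $T$ and then $N$ grow gives the same law as letting them grow together. Our proofs use Gaussian errors and a fixed lag order, and for $k>1$ they use $\Gamma_i=0$. We do not treat the unmodified statistics when $T-2N$ is bounded. We also do not claim that the powers of $\ln N$ in Theorem \ref{T_coupling} are optimal.

\section{Appendix}

\subsection{Preliminaries}

The positive constants $C,c$ depend only on $k$, and $N$ is assumed large. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $A^+$ for the pseudo-inverse, and $P_{\mathcal A}$ for the orthogonal projector on a subspace $\mathcal A$. A \emph{Gaussian matrix} has i.i.d.\ $\mathcal N(0,1)$ entries. We use five standard facts.

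\begin{enumerate}
\item[(P1)] The singular values of a $(p+d)\times p$ Gaussian matrix $\Psi$ are within $\sqrt p+t$ of $\sqrt{p+d}$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(P2)] If $d\ge4$, then $\|\Psi^+\|\le C\sqrt{p+d}/d$ and $\|\Psi^+\|_2^2\le Cp/d$ with probability at least $1-C2^{-d}$ \cite[Proposition 10.4]{HMT}.
\item[(P3)] Let $G$ be $n\times N$ Gaussian and let $Q$ be a fixed $n\times n$ matrix. With probability at least $1-Ce^{-N}$,
$$
\|QG\|\le C(\|Q\|_2+\sqrt N\|Q\|),\qquad \|G^*QG-(\tr Q)I\|\le C(\sqrt N\|Q\|_2+N\|Q\|).
$$
This is the Hanson--Wright inequality \cite{RV} with a union bound over $\frac14$-nets of the sphere.
\item[(P4)] If two matrices $U,U'$ with orthonormal columns satisfy $\|U-U'\|\le\delta\le c$, then $\Omega U=U'$ for an orthogonal $\Omega$ with $\|\Omega-I\|\le C\delta$. Take the polar factor of $U'U^*+(I-U'U'^*)(I-UU^*)$. Similarly, subspaces with $\delta$-close projectors are mapped to each other by such an $\Omega$.
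\item[(P5)] Let $Z$ be uniform among orthogonal matrices with a given determinant. Suppose that $Z$ is revealed on a sequence of vectors, each chosen using only what is already revealed. Then $Z$ is conditionally uniform among the matrices with that determinant and the revealed values. This follows from invariance of the Haar measure.
\end{enumerate}

\subsection{A matrix model}

Let $Z$ be an orthogonal operator in $\R^n$ for which $1$ is not an eigenvalue. Then $\R^n$ splits into $\lfloor n/2\rfloor$ planes, which $Z$ rotates by angles $0<\varphi_1\le\varphi_2\le\dots\le\pi$, and, for odd $n$, a line on which $Z=-1$. Call $Z$ \emph{regular} if its complex eigenvalues are distinct and $|\varphi_j-2\pi j/n|\le\pi/n$ for all $j$. We need two regular operators:
$$
F(y_1,\dots,y_T)=(y_2,\dots,y_T,y_1)\ \text{ on }\mathbf 1^\perp,\qquad F_-(y_1,\dots,y_T)=(y_2,\dots,y_T,-y_1)\ \text{ on }\R^T .
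$$
Call $Z$ \emph{uniform} if $-Z$ is Haar distributed on $SO(n)$.

Let $n=(k+1)N+m$. For a matrix $G$ with $n$ rows put
$$
A(Z,G)=n^{-1/2}[G,ZG,\dots,Z^{k-1}G],\qquad K(Z,G)=n^{-1/2}[G,ZG,\dots,Z^kG].
$$
Let $G$ be $n\times N$ Gaussian and independent of $Z$. If $Z$ has distinct eigenvalues, then $K(Z,G)$ has full column rank almost surely. Indeed, it does for $G=[v,Z^{k+1}v,Z^{2(k+1)}v,\dots]$ with a cyclic vector $v$. Define
$$
\K=\spn A(Z,G),\qquad \Y=(I-Z)^{-1}\K,\qquad \W=\spn[G,\dots,Z^{k-2}G].
$$
Since $(I-Z)^{-1}Z^j=(I-Z)^{-1}-(I+\dots+Z^{j-1})$, we have
\begin{equation}\label{KY}
\K=\W+\spn Z^{k-1}G,\qquad \Y=\W+\spn(I-Z)^{-1}G .
\end{equation}
So $(k-1)N$ of the principal angles between $\K$ and $\Y$ vanish. Denote the other $N$ by $\theta_1(Z,G)\le\dots\le\theta_N(Z,G)$. Their law does not change if $Z$ is conjugated by an orthogonal matrix independent of $G$.

\begin{lemma}\label{L_model}
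Under $H_0$ we have $\lambda_i=\cos^2\theta_i(F,G)$, where $n=T-1$ and $G$ is Gaussian in $\mathbf 1^\perp$.
\end{lemma}

\begin{proof}
Replacing $X_t$ by $\Lambda^{-1/2}X_t$, we may take $\Lambda=I$. Then $\PP\mathbf D$ is Gaussian in $\mathbf 1^\perp$, and so is $G=F^{-(k-1)}\PP\mathbf D$. The cyclic increments of $\tilde X_t$ are $\Delta X_t-(X_T-X_0)/T$. Hence the matrix $\tilde{\mathbf L}$ with rows $\tilde X_t^*$ satisfies
\begin{equation}\label{sum}
\PP\tilde{\mathbf L}=(F-I)^{-1}\PP\mathbf D .
\end{equation}
After de-meaning, the regressors of Step 2 span $\W$, and the regressands are $F^{k-1}G$ and $(F-I)^{-1}G$. Now apply \eqref{KY}.
\end{proof}

The next formula is essentially the one used in \cite{BG1} to compare the two models.

\begin{lemma}\label{L_tan}
Write $Z$ in blocks $Z_{ab}$ with respect to $\K\oplus\K^\perp$. The numbers $\tan\theta_i$ are the $N$ largest singular values of $(I-Z_{22})^{-1}Z_{21}$. They are determined by $Z_{22}$.
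\end{lemma}

\begin{proof}
The identity
\begin{equation}\label{accretive}
\langle y,(I-Z)y\rangle=\tfrac12|(I-Z)y|^2
\end{equation}
shows that $I-Z_{22}$ is invertible. A vector $y_1+y_2\in\K\oplus\K^\perp$ lies in $\Y$ if and only if $(I-Z_{22})y_2=Z_{21}y_1$. So $\Y$ is the graph of $(I-Z_{22})^{-1}Z_{21}$. Finally, $Z_{21}Z_{21}^*=I-Z_{22}Z_{22}^*$.
\end{proof}

\begin{lemma}[\cite{BG1,BG2}]\label{L_jacobi}
If $Z$ is uniform, then $(\cos^2\theta_i(Z,G))_i$ has the law of $(x_i)_i$.
\end{lemma}

\begin{proof}
The case $k=1$ is the first theorem of the Appendix of \cite{BG1}. It states that if $O$ is Haar distributed on $SO(n)$ and $\V$ is a fixed subspace of dimension $N\le n/2$, then the squared cosines between $\V$ and $(I+O)^{-1}\V$ are distributed as the eigenvalues of $\J(N;\frac N2,\frac{n+1-2N}2)$.

The result for general $k$ is due to \cite{BG2}; here is a short derivation. Condition on $G$ and on the restriction of $Z$ to $\W$, which determine $\K$. The spaces $\W^\perp$ and $(Z\W)^\perp$ have dimension $2N+m$ and contain $\K^\perp$ with codimension $N$. Choose an isometry $\iota:(Z\W)^\perp\to\W^\perp$ that fixes $\K^\perp$ pointwise. By (P5), for one of the two orientations of $\iota$ the operator $\iota Z$ is uniform on $\W^\perp$. Its compression to $\K^\perp$ is $Z_{22}$. Lemma \ref{L_tan} now reduces the claim to the case $k=1$ in dimension $2N+m$.
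\end{proof}

\subsection{Proof of Theorem \ref{T_coupling}}

We prove the theorem for $\cos^2\theta_i(Z_\circ,G)$, where $Z_\circ$ is any regular operator. In this subsection $Z$ is uniform. Let $Z'$ have the same invariant planes and directions of rotation as $Z$, and the angles of $Z_\circ$. Then $Z'$ commutes with $Z$ and is orthogonally conjugate to $Z_\circ$. Put
$$
D=Z'-Z,\qquad \eta=\frac{\ln N}{N},\qquad s=\left\lceil\frac{N}{\ln^3N}\right\rceil .
$$
Let $P_0$ be the projector on the first $\lfloor N/4\rfloor$ planes, and let $P_1=I-P_0$. By (P1), for a Gaussian $G$ independent of $Z$, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{lowmodes}
\|G\|\le C\sqrt n,\qquad |G^*P_0y|\ge c\sqrt N\,|P_0y|\quad\text{for all }y .
\end{equation}

The first lemma follows the method of \cite{MM}. We need a bound that involves $\ln N$ rather than $\ln n$ at low frequencies.

\begin{lemma}\label{L_rigid}
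With probability at least $1-CN^{-10}$, the norm of $D$ on the $j$th plane is at most $C\ln(N+j)/n$ for all $j$.
\end{lemma}

\begin{proof}
The angles of $Z$ form a determinantal process on $(0,\pi)$ with the projection kernel $S(\varphi-\psi)+S(\varphi+\psi)$, where $S(u)=\frac{\sin((n-1)u/2)}{2\pi\sin(u/2)}$. This is the kernel of $SO(n)$, see \cite{MM}, after the substitution $\varphi\to\pi-\varphi$. Its modulus is at most $C\min(n,|\varphi-\psi|^{-1})$.

The number $\mathcal N(t)$ of angles in $(0,t]$ is a sum of independent Bernoulli variables \cite{HKPV}. Its mean is $nt/(2\pi)+O(\ln(2+nt))$. Its variance is the integral of the squared kernel over $(0,t)\times(t,\pi)$, which is $O(\ln(2+nt))$. By Bernstein's inequality,
$$
\Prob\bigl(|\mathcal N(2\pi j/n)-j|>C\ln(N+j)\bigr)\le2(N+j)^{-12}.
$$
A union bound over $j\le n/2$ and the monotonicity of $\mathcal N$ give $|\varphi_j-2\pi j/n|\le C\ln(N+j)/n$ for all $j$.
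\end{proof}

\begin{lemma}\label{L_krylov}
Let $G$ be $n\times p$ Gaussian and independent of $Z$, with $N/2\le p\le N$, and put $d=n-(k+1)p$. With probability at least $1-Ce^{-cN}$, the singular values of $A=A(Z,G)$ lie in $[c,C]$. If $d\ge4$, then with probability at least $1-Ce^{-cN}-C2^{-d}$ the matrix $K=K(Z,G)$ satisfies $\|K^+\|\le Cn/d$ and $\|K^+\|_2^2\le Cn^2/d$.
\end{lemma}

\begin{proof}
Let $\K_j=\spn[G,\dots,Z^{j-1}G]$, with $\K_0=\{0\}$. Let $S_j$ be the restriction of $P_{\K_j^\perp}Z$ to $\K_j\ominus\K_{j-1}$. Given $G$ and the restriction of $Z$ to $\K_{j-1}$, the image under $Z$ of an orthonormal basis of $\K_j\ominus\K_{j-1}$ is a uniform frame in $(Z\K_{j-1})^\perp\supset\K_j^\perp$. Hence $S_j$ has the singular values of $\Psi_j'(\Psi_j^*\Psi_j)^{-1/2}$, where $\Psi_j$ is $(n-(j-1)p)\times p$ Gaussian and $\Psi_j'$ consists of $n-jp$ of its rows.

For $j<k$ we have $n-jp\ge\max(2p,\frac{2n}{k+1})$, so (P1) gives $\|S_j^+\|\le C$. For $j=k$, (P1) and (P2) give $\|S_k^+\|\le Cn/d$ and $\|S_k^+\|_2^2\le Cn^2/d$.

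The matrix $A$ is block triangular with respect to the flag $(\K_j)$. Its blocks are bounded, and its diagonal blocks $n^{-1/2}S_j\cdots S_1G$, $0\le j<k$, have bounded inverses. This proves the first claim. With respect to $\K_k\oplus\K_k^\perp$,
\begin{equation}\label{factor}
K=\begin{pmatrix}A&B\\0&S\end{pmatrix}=\begin{pmatrix}I&0\\0&S\end{pmatrix}\Theta,\qquad \Theta=\begin{pmatrix}A&B\\0&I\end{pmatrix},
\end{equation}
where $\|\Theta^{\pm1}\|\le C$ and $S=n^{-1/2}S_k\cdots S_1G$. This proves the second.
\end{proof}

\subsubsection{Long samples}

\begin{proposition}\label{P_long}
Let $\theta_i=\theta_i(Z,G)$ and $\theta_i'=\theta_i(Z',G)$. With probability at least $1-CN^{-10}$, for all $i$,
$$
|\cos\theta_i'-\cos\theta_i|\le C\eta\bigl(\cos\theta_i+\sqrt{N/n}\bigr),\qquad |\sin\theta_i'-\sin\theta_i|\le C\eta .
$$
\end{proposition}

\begin{proof}
Primes mark the objects built from $(Z',G)$. We work on the events of \eqref{lowmodes}, Lemma \ref{L_rigid} and the first part of Lemma \ref{L_krylov}. Put $R=P_1(I-Z')^{-1}$. Its norm on the $j$th plane is at most $Cn/j$, and it vanishes for $j\le N/4$. Therefore
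\begin{gather*}
\|R\|\le\frac{Cn}N,\qquad \|R\|_2\le\frac{Cn}{\sqrt N},\qquad \|RD\|\le C\eta,\qquad \|RD\|_2\le C\eta\sqrt N,\\
\|P_0D\|\le\frac{C\eta N}{n},\qquad \|D\|\le\frac{C\ln n}{n}\le C\eta\sqrt{N/n}.
\end{gather*}
Also $R+R^*=P_1$ and $\|(Z'^{-l}-I)R\|\le l$, so $|\tr Z'^{-l}R|\le Cn$ for $0\le l<k$. By (P3) we may assume, for these $l$, that
\begin{equation}\label{RG}
\|RG\|\le\frac{Cn}{\sqrt N},\qquad \|G^*Z'^{-l}RD\|\le C\eta\sqrt N,\qquad \|G^*Z'^{-l}RG\|\le Cn .
\end{equation}
Since $Z$ and $Z'$ commute, $A'-A=DH$ with $\|H\|\le C$. So the singular values of $A'$ lie in $[c,C]$, and $\|P_{\K'}-P_\K\|\le C\|D\|$.

Let $y\in\Y$ and write $(I-Z)y=Aa$, so that $|a|\le C|y|$. With $w=Ha+y$ we have
$$
(I-Z')y=A'a-Dw,\qquad |w|\le C|y| .
$$
Let $b$ be the shortest solution of $P_0Gb=-P_0Dw$. By \eqref{lowmodes} it exists, and $|b|\le C\eta\sqrt N|y|/n$. Define
$$
y'=y+R(Dw+Gb).
$$
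As $P_0(Dw+Gb)=0$, we get $(I-Z')y'=A'a+Gb\in\K'$. Thus $y\mapsto y'$ is a linear map from $\Y$ to $\Y'$. By \eqref{RG},
$$
|y'-y|\le C\eta|y|,\qquad |A'^*(y'-y)|\le C\eta\sqrt{N/n}\,|y| .
$$
The first bound shows that the map is a bijection. The second gives $|P_{\K'}y'-P_\K y|\le C\eta\sqrt{N/n}\,|y|$. The cosines and sines are the min-max values on $\Y$ of $|P_\K y|/|y|$ and $|y-P_\K y|/|y|$, so both claims follow.
\end{proof}

\subsubsection{Short samples}

Now let $m<s$. Then $n\le(k+2)N$, and $\|D\|\le C\eta$ on the event of Lemma \ref{L_rigid}. Split $G=[G_0,G_1]$, where $G_1$ has $s$ columns. Put $K_0=K(Z,G_0)$ and $d=m+(k+1)s$. Let $E$ be an $n\times d$ matrix, chosen as a function of $K_0$, whose columns form an orthonormal basis of $\ker K_0^*$.

\begin{lemma}\label{L_deloc}
For $1\le|l|\le k$ we have $\E\bigl[\|K_0^+Z^lE\|_2^2\mid K_0\bigr]\le C\frac dn\|K_0^+\|_2^2$. Moreover, $\|E^*Z^lE\|\le\frac1{4k}$ with probability at least $1-Ce^{-cN}$.
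\end{lemma}

\begin{proof}
Condition on $K_0$. This reveals $Z$ on $\mathcal A=\spn A(Z,G_0)$. We claim that for all unit vectors $e\in\spn E$ and $y\in\R^n$,
\begin{equation}\label{subgauss}
\Prob\bigl(|\langle y,Z^le\rangle|>t\mid K_0\bigr)\le C\exp(-cnt^2).
\end{equation}
The first assertion follows by integrating this bound. The second follows from a union bound over $9^{2d}$ pairs of points of a net, since $d=o(n)$.

Let $l>0$, $Q=I-P_{\mathcal A}$ and $Z_0=ZP_{\mathcal A}$. The contraction $Z_0$ is known, and $Z_0e=0$. Hence
$$
Z^le=\sum_{i=0}^{l-1}Z_0^i\,ZQZ^{l-1-i}e .
$$
By the Gram--Schmidt process, choose orthonormal $q_0,\dots,q_{k-1}\in\mathcal A^\perp$ with $QZ^je\in\spn(q_0,\dots,q_j)$. By induction, $Z^je$ and $q_j$ are determined by $Zq_0,\dots,Zq_{j-1}$. Given these vectors, $Zq_j$ is uniform on the unit sphere of a subspace of dimension at least $\frac n{k+1}-k$, by (P5). Since
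$$
|\langle y,Z^le\rangle|\le\sum_{i,j<k}|\langle (Z_0^*)^iy,Zq_j\rangle|,
$$
we obtain \eqref{subgauss}. For $l<0$ apply the same argument to $Z^{-1}$, which is revealed on $Z\mathcal A$, and use $e\perp Z\mathcal A$.
\end{proof}

\begin{proposition}\label{P_short}
If $m<s$, there is a Gaussian matrix $G'$, independent of $Z$, such that with probability at least $1-C/\sqrt{\ln N}$,
$$
\max_i\bigl|\ln\tan\theta_i(Z',G')-\ln\tan\theta_i(Z,G)\bigr|\le CN^{-1}\ln^7N .
$$
\end{proposition}

\begin{proof}
Put $\rho=\eta N/s$ and $\tau=\rho N/s\le N^{-1}\ln^7N$. Let $\mathcal E$ be the event on which the bounds of Lemma \ref{L_rigid}, the bounds of Lemma \ref{L_krylov} for $G_0$, and the bounds $\|E^*Z^lE\|\le\frac1{4k}$ all hold. It depends only on $(Z,G_0)$ and has probability at least $1-CN^{-10}$. We work on $\mathcal E$.

\textbf{Step 1. The first $N-s$ columns.} Let $K_0'=K(Z',G_0)$ and $D_0=K_0'-K_0$, so that $\|D_0\|\le C\eta$. The matrix $L=I+D_0K_0^+$ satisfies
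$$
LK_0=K_0',\qquad \|L-I\|\le C\rho .
$$
Put $E'=(L^*)^{-1}E$. From $E=L^*E'$ we get
\begin{equation}\label{Eprime}
(E'-E)^*=-E'^*D_0K_0^+ .
\end{equation}
Define
$$
U=[E,Z^{-1}E,\dots,Z^{-k}E],\qquad U'=[E',Z'^{-1}E',\dots,Z'^{-k}E'],
$$
and let $\Sigma=U^*U$, $\Sigma'=U'^*U'$. Then $\|U'-U\|\le C\rho$ and $\|\Sigma-I\|\le\frac12$. Each block of $\Sigma'-\Sigma$ has the form
$$
E'^*(Z'^l-Z^l)E'+(E'-E)^*Z^l(E'-E)+(E'-E)^*Z^lE+E^*Z^l(E'-E),\qquad |l|\le k .
$$
We bound the last two terms using \eqref{Eprime}. They vanish for $l=0$, because $K_0^+E=0$. This gives
$$
\|\Sigma'-\Sigma\|_2\le C(\eta+\rho^2)\sqrt d+C\eta\sum_{1\le|l|\le k}\|K_0^+Z^lE\|_2 .
$$
On $\mathcal E$ we have $\|K_0^+\|_2^2\le Cn^2/d$, so Lemma \ref{L_deloc} yields
\begin{equation}\label{gram}
\E\bigl[\mathbf 1_{\mathcal E}\|\Sigma'-\Sigma\|_2\bigr]\le C\eta\sqrt N .
\end{equation}

\textbf{Step 2. Changing the last $s$ columns.} Let $\hat U=U\Sigma^{-1/2}$ and $\hat U'=U'\Sigma'^{-1/2}$. By (P4) there is an orthogonal $\Omega$ with $\Omega\hat U=\hat U'$ and $\|\Omega-I\|\le C\rho$. Set
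$$
J=\Omega\bigl(I+\hat U(\Sigma'^{-1/2}\Sigma^{1/2}-I)\hat U^*\bigr).
$$
Direct multiplication gives $J^*J-I=\hat U(\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I)\hat U^*$ and
\begin{equation}\label{Jprop}
U'^*J=U^*,\qquad \|J-I\|\le C\rho,\qquad \|J^*J-I\|_2\le C\|\Sigma'-\Sigma\|_2 .
\end{equation}
Outside $\mathcal E$ put $J=I$. Given $(Z,G_0)$, the $s$ columns of $JG_1$ are i.i.d.\ $\mathcal N(0,JJ^*)$. Their relative entropy with respect to a Gaussian matrix is at most $Cs\|J^*J-I\|_2^2$. By Pinsker's inequality and a conditional maximal coupling, there is a Gaussian $G_1'$, independent of $(Z,G_0)$, with
$$
\Prob(G_1'\ne JG_1)\le C\sqrt s\;\E\|J^*J-I\|_2\le C\eta\sqrt{sN}\le \frac C{\sqrt{\ln N}} .
$$
Here we used \eqref{gram}. The matrix $G'=[G_0,G_1']$ is Gaussian and independent of $Z$. From now on we also assume that $G_1'=JG_1$, and that \eqref{lowmodes} and the first part of Lemma \ref{L_krylov} hold for $G$.

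\textbf{Step 3. A multiplicative relation.} Let $K_1=K(Z,G_1)$ and $K_1'=K(Z',G_1')$. The identity $U'^*G_1'=U^*G_1$ from \eqref{Jprop} says that $E'^*Z'^lG_1'=E^*Z^lG_1$ for $0\le l\le k$. Equivalently, $E^*(L^{-1}K_1'-K_1)=0$. So $L^{-1}K_1'-K_1=K_0H$, where
$$
H=K_0^+(L^{-1}K_1'-K_1),\qquad \|H\|\le C(N/s)\rho=C\tau .
$$
Therefore
$$
[K_0',K_1']=L\,[K_0,K_1]\begin{pmatrix}I&H\\0&I\end{pmatrix}.
$$
After reordering columns, $K=K(Z,G)$ and $K'=K(Z',G')$ satisfy
\begin{equation}\label{LKM}
K'=LKM,\qquad \|L-I\|+\|M-I\|\le C\tau .
\end{equation}

\textbf{Step 4. Passing to the angles.} Primes now refer to $(Z',G')$. We have $\|A'-A\|\le C\tau$. By (P4), an orthogonal $\Omega_1$ with $\|\Omega_1-I\|\le C\tau$ maps $\K'$ to $\K$. Replace $(Z',G',L)$ by $(\Omega_1Z'\Omega_1^*,\Omega_1G',\Omega_1L)$. This preserves the angles and \eqref{LKM}, and now $\K'=\K$ and $\|Z'-Z\|\le C\tau$.

Insert \eqref{factor} into \eqref{LKM}. We get $L^{-1}\diag(I,S')=\diag(I,S)\,\Theta M\Theta'^{-1}$, whose lower right block reads
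$$
(L^{-1})_{22}\,S'=S\,(\Theta M\Theta'^{-1})_{22}.
$$
Thus $S'=L_1SM_1$, with $L_1$ and $M_1$ within $C\tau$ of the identity. Since $Z_{21}A=[0,\dots,0,S]$, and likewise with primes,
$$
Z_{21}'=L_1Z_{21}M_2,\qquad M_2=A\diag(I,\dots,I,M_1)A'^{-1},\qquad \|M_2-I\|\le C\tau .
$$

For $y\in\K^\perp$ we have $G^*P_0y=-G^*P_1y$. So \eqref{lowmodes} gives $|y|\le C|P_1y|$. The angles of $Z$ on the range of $P_1$ are at least $c$, hence $|y|\le C|(I-Z)y|$. By \eqref{accretive}, $\|(I-Z_{22})^{-1}\|\le C$. Consequently, $L_2=(I-Z_{22}')^{-1}L_1(I-Z_{22})$ is within $C\tau$ of the identity, and
$$
(I-Z_{22}')^{-1}Z_{21}'=L_2\,(I-Z_{22})^{-1}Z_{21}\,M_2 .
$$
Multiplication by $L_2$ and $M_2$ changes each singular value by a factor $1+O(\tau)$. Lemma \ref{L_tan} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_coupling}]
By Lemma \ref{L_jacobi} we may take $x_i=\cos^2\theta_i(Z,G)$. Note that $\logit\cos^2\theta=-2\ln\tan\theta$. If $m<s$, apply Proposition \ref{P_short}. If $m\ge s$, then \eqref{wishart}, (P1) and (P2) give
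$$
x_N\ge cN/n,\qquad 1-x_1\ge c(m/n)^2\ge c(s/N)^2
$$
with probability at least $1-CN^{-10}$. The errors in Proposition \ref{P_long} are then at most $C\eta N/s\le CN^{-1}\ln^4N$ in relative terms. Finally, take $Z_\circ=F$ and use Lemma \ref{L_model}.
\end{proof}

\subsection{Asymptotics of the Jacobi ensemble}\label{A_jacobi}

Put $\sigma=N^{-2/3}|c_2|/\lambda_+$. From the definitions,
\begin{equation}\label{edge}
1-\lambda_+=\frac{(\q-1)^2}{\bigl(\sqrt{\q(\p+\q-1)}+\sqrt\p\bigr)^2},\qquad
\sigma^{3}=\frac{4}{N^2(\p+\q)^2\lambda_+(1-\lambda_+)(\lambda_+-\lambda_-)} .
\end{equation}
As $\lambda_+\asymp\lambda_+-\lambda_-\asymp1/\q$, we have $\sigma\asymp\min(N,m+1)^{-2/3}$.

Suppose that $N,m\to\infty$. We say that random variables $\xi_1\ge\xi_2\ge\cdots$ \emph{have the Airy limit} if $(\logit\xi_i-\logit\lambda_+)/\sigma\to\aa_i$ in finite-dimensional distributions. If $u=\logit\xi-\logit\lambda_+$ is small, then, uniformly in $\lambda_+$,
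\begin{equation}\label{delta}
\xi-\lambda_+=\lambda_+(1-\lambda_+)u\,(1+O(u)),\qquad \ln(1-\xi)-c_1=-\lambda_+u\,(1+O(u)).
\end{equation}
So the Airy limit is equivalent to the conclusion of Theorem \ref{T_main}(I).

By \eqref{edge}, changing $\p$ by $O(1/N)$ and $\q$ by $O(\q/N)$ changes $\logit\lambda_+$ and $\ln\sigma$ by $O(1/\min(N,m))=o(\sigma)$. The notion of Airy limit is therefore insensitive to such changes. In particular, it is insensitive to bounded changes of $N$ and $T$.

\begin{proposition}\label{P_jacobi}
If $N,m\to\infty$, then the $x_i$ have the Airy limit. If $N\to\infty$ and $m$ is fixed, then $2N^2(1-x_i)\to\bb_i^{(m)}$ in finite-dimensional distributions.
\end{proposition}

Two results of \cite{HM} on the ensemble \eqref{wishart} cover most of this. Their Theorem 4 states that if $\liminf n_2/N>1$, then $(x_i-\lambda_+)/(\sigma\lambda_+(1-\lambda_+))\to\aa_i$ jointly in law, with the constants computed from $\p=n_1/N$ and $\q=n_2/N$. Their Theorem 9, after the reflection $x\to1-x$, states that $Nn_1(1-x_i)\to\bb_i^{(m)}$ jointly in law if $n_2-N=m$ is fixed and $n_1>N$. Passing to subsequences, we are left with the case
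$$
m\to\infty,\qquad \alpha:=m/N\to0 .
$$
It is left open in \cite[Remark 7]{HM}. Its analogue for the Laguerre ensemble was proved by Li, Valk\'o and Xu \cite{LVX}.

We use the stochastic Airy operator $\mathcal H=-\frac{d^2}{dx^2}+x+2b'(x)$, where $b$ is a Brownian motion. Its eigenfunctions are the distributional solutions of $\mathcal Hf=\lambda f$ with $f(0)=0$ and $\|f\|_*^2=\int_0^\infty (f'^2+(1+x)f^2)<\infty$. By \cite[Theorem 1.1 and Section 2]{RRV}, its eigenvalues are distributed as $(-\aa_i)$. They are the min-max values of the form $\int (f'^2+xf^2-2b\,(f^2)')$ on $C_c^\infty(0,\infty)$. The next lemma is the convergence argument of \cite[Section 5]{RRV}, with weights added.

\begin{lemma}\label{L_forms}
Let $h\to0$ and $Mh\to\infty$. For vectors with $f_0=f_M=0$ consider
$$
\mathcal Q(f)=\sum_{j=1}^M\Bigl[\frac{p_j}h(f_j-f_{j-1})^2+hq_jf_j^2-y_j(f_j^2-f_{j-1}^2)\Bigr],\qquad \|f\|_w^2=h\sum_{j=1}^Mw_jf_j^2 ,
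$$
with random coefficients. Assume the following.
\begin{enumerate}
\item[(i)] For a tight sequence of random constants $\varkappa\ge1$ and all $j$, we have $p_j,w_j\in[\varkappa^{-1},\varkappa]$, $q_j\ge jh/\varkappa-\varkappa$, and $|y_i-y_j|\le\varkappa(1+jh)^{1/4}$ whenever $|i-j|h\le1$.
\item[(ii)] For $j\ge2$ and bounded $jh$, the quantities $p_j-1$, $w_j-1$, $q_j-jh$ tend to $0$ uniformly in probability. Also, $y_{\lceil x/h\rceil}\to2b(x)$ in law, locally uniformly.
\end{enumerate}
Then the lowest eigenvalues of $\mathcal Q$ relative to $\|\cdot\|_w^2$ converge jointly in law to $(-\aa_i)$.
\end{lemma}

\begin{proof}
By passing to subsequences and using Skorokhod's representation, we may argue pathwise, with $\varkappa$ bounded and pointwise convergence in (ii). Constants may now depend on $\varkappa$.

Let $\bar y_j$ be the average of $y$ over $\lfloor1/h\rfloor$ consecutive indices starting at $j$, with $y$ extended by $y_M$. Then $|y_j-\bar y_j|$ and $|\bar y_{j+1}-\bar y_j|/h$ are at most $C(1+jh)^{1/4}$. Sum by parts in the term with $\bar y$, and apply the arithmetic-geometric mean inequality to the term with $y-\bar y$. This gives
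$$
\Bigl|\sum y_j(f_j^2-f_{j-1}^2)\Bigr|\le\frac1{2\varkappa h}\sum(f_j-f_{j-1})^2+Ch\sum(1+jh)^{1/2}f_j^2 .
$$
Hence $\mathcal Q(f)\ge c\|f\|_*^2-C\|f\|_w^2$, where $f$ is identified with its piecewise linear interpolation.

Sampling functions from $C_c^\infty(0,\infty)$ on the grid shows that the $\limsup$ of the $i$th eigenvalue is at most the $i$th eigenvalue of $\mathcal H$. The first $i$ normalized eigenvectors are therefore bounded in $\|\cdot\|_*$. Along a subsequence they converge in $L^2$, locally uniformly, and weakly in $H^1$. By (i) and (ii) the limits are orthonormal. Testing the eigenvalue equations against $C_c^\infty(0,\infty)$ shows that the limits are eigenfunctions of $\mathcal H$ with the limiting eigenvalues. This gives the matching bound for the $\liminf$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P_jacobi} for $\alpha\to0$]
We use the bidiagonal model of \cite{KN,ES}, stated in \cite[Theorem 2]{HM}. Take independent variables
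$$
C_l^2\sim\mathrm{Beta}\bigl(\tfrac{m+l}2,\tfrac{N-1+l}2\bigr),\quad l\le N,\qquad \tilde C_l^2\sim\mathrm{Beta}\bigl(\tfrac l2,\tfrac{m+N+l}2\bigr),\quad l<N .
$$
Put $S_l=(1-C_l^2)^{1/2}$, $\tilde S_l=(1-\tilde C_l^2)^{1/2}$ and $\tilde S_N=1$. For $l=N+1-j$ let $d_j=C_l\tilde S_l$ and $e_j=S_{l+1}\tilde C_l$, with $e_1=0$. The numbers $1-x_i$ are distributed as the eigenvalues of the form
$$
Q(u)=\sum_{j=1}^N(d_ju_j-e_ju_{j-1})^2,\qquad u_0=0 .
$$
Define the profiles
$$
d(t)=\frac{\sqrt{(\alpha+t)(1+\alpha+t)}}{1+\alpha+2t},\qquad e(t)=\frac{\sqrt{t(1+t)}}{1+\alpha+2t},
$$
$$
v(t)=(d(t)-e(t))^2=\frac{\alpha^2}{\bigl(\sqrt{(\alpha+t)(1+\alpha+t)}+\sqrt{t(1+t)}\bigr)^2}.
$$
Then $v(1)=1-\lambda_+$ for $\p=2$ and $\q=1+\alpha$. Moreover, $v(1)\sim\alpha^2/8$, $v'(1)\sim-3\alpha^2/16$, and $-v'\ge c\alpha^2$ on $(0,1]$. Set
$$
h=\Bigl(\frac{27\alpha^2}{32N}\Bigr)^{1/3},\qquad \kappa=\frac29h^2 .
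$$
We have $Nh\asymp m^{2/3}$, $\alpha/h\asymp m^{1/3}$, and $\kappa/v(1)\sim(2/m)^{2/3}\sim\sigma$. It suffices to show that the lowest eigenvalues of $(Q-v(1))/\kappa$ converge in law to $(-\aa_i)$.

\textbf{Step 1. Localization.} Fix a small $\epsilon>0$. Put $M=\lfloor(1-\epsilon)N\rfloor$ and $N'=\lfloor3\epsilon N\rfloor$. On vectors supported on $j>N-N'$, the form $Q$ is at least $\tilde S_{N'}^2$ times the bidiagonal form of a Jacobi ensemble of size $N'$, with $N'+m$ and $N'+N-1$ degrees of freedom. By the Wishart representation, (P1) and (P2), with probability tending to one it is at least $c\alpha^2|u|^2/\epsilon$ on these vectors, with an absolute constant $c$. Choose $\epsilon$ so that this exceeds $2v(1)|u|^2$.

Take cutoffs with $\chi_1^2+\chi_2^2=1$ and increments $O(1/N)$, such that $\chi_1=0$ for $j\ge M$ and $\chi_2=0$ for $j\le N-N'$. Since $Q$ is tridiagonal with bounded entries,
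$$
Q(u)\ge Q(\chi_1u)+Q(\chi_2u)-CN^{-2}|u|^2 .
$$
Let $\mu_i$ be the eigenvalues of $Q$ on vectors supported on $j<M$. The min-max principle gives $\min(\mu_i,2v(1))-CN^{-2}\le1-x_i\le\mu_i$. As $N^{-2}\ll\kappa\ll v(1)$, it is enough to study the $\mu_i$.

\textbf{Step 2. Change of variables.} Let $t_j=1-j/N$. For $2\le j\le M$ all Beta parameters are of order $N$. Thus $\E d_j^2$, $\E\ln d_j$ and $\E\ln e_j$ are within $O(1/N)$ of $d(t_j)^2$, $\ln d(t_j)$ and $\ln e(t_j)$. The centered Beta variables and their centered logarithms are $O(N^{-1/2})$ in every $L^p$. In particular, they are $O_P(N^{-2/5})$ uniformly in $j$. Put
$$
g_j=1-\exp\E\ln\frac{e_j}{d_j}=1-\frac{e(t_j)}{d(t_j)}+O(1/N),\qquad W_j=\sum_{i=2}^j\ln\frac{(1-g_i)d_i}{e_i},
$$
with $W_1=0$. Note that $g_j\asymp\alpha$. Substitute $u_j=\exp(-W_j)f_j$ and write $w_j=\exp(-2W_j)$. For $j\ge2$,
\begin{align*}
(d_ju_j-e_ju_{j-1})^2&=w_jd_j^2\bigl(f_j-(1-g_j)f_{j-1}\bigr)^2\\
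&=w_jd_j^2\bigl[(1-g_j)(f_j-f_{j-1})^2+g_j^2f_j^2+g_j(1-g_j)(f_j^2-f_{j-1}^2)\bigr].
\end{align*}
For $j\ge2$ define
\begin{gather*}
p_j=\tfrac92w_jd_j^2(1-g_j),\qquad q_j=\frac{w_j}{\kappa}\bigl(g_j^2\,\E d_j^2-v(1)\bigr),\qquad z_j=\frac h\kappa w_jd_j^2g_j(1-g_j),\\
\zeta_j=\frac h\kappa g_j^2(d_j^2-\E d_j^2),\qquad y_j=z_2-z_j+\sum_{i=2}^{j-1}\zeta_iw_i .
\end{gather*}
Also put $p_1=\frac92(d_1^2-v(1))-hz_2$ and $q_1=y_1=0$. Summation by parts, using $f_M=0$, gives
$$
\frac h\kappa\bigl(Q(u)-v(1)|u|^2\bigr)=\mathcal Q(f),\qquad h|u|^2=\|f\|_w^2 .
$$

\textbf{Step 3. The hypotheses of Lemma \ref{L_forms}.} Up to two boundary terms of size $O_P(N^{-2/5})$, $W_j$ is a sum of the independent variables $\ln\frac{C_l\tilde S_l}{S_l\tilde C_l}$, centered. Their variances are $O(1/N)$, and are equivalent to $\frac3{2N}$ when $j=o(N)$. Hence $\max_j|W_j|=O_P(1)$. Since $m^{1/3}N^{-2/5}\to0$ and $(\frac{3\alpha}{2h})^2\frac3{2Nh}=4$, the functional central limit theorem gives
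\begin{equation}\label{fclt}
\frac{3\alpha}{2h}W_{\lceil x/h\rceil}\to2b(x).
\end{equation}
In particular, $w_j\to1$ for bounded $jh$. We also have $d(1)^2\to2/9$, $p_1\to3/2$, and
$$
q_j/w_j=\bigl(v(t_j)-v(1)\bigr)/\kappa+O(m^{-1/3}).
$$
Since $-v'(1)/(N\kappa)\sim h$, the conditions on $p_j,w_j,q_j$ follow.

It remains to treat $y_j$. Consider the windows $\nu\le jh\le\nu+2$, $\nu=0,1,\dots$. By the inequalities of Doob and Rosenthal, the oscillations of $(\alpha/h)W_j$ and of $\alpha^{-1}\sum_{i\le j}\zeta_i$ on a window have uniformly bounded eighth moments. By a union bound they are $O_P(1)(1+\nu)^{1/4}$, simultaneously for all $\nu$. The total variation of $w_j$ on a window is $O_P(N^{-2/5}/h)$, uniformly in $\nu$. By Abel summation, the oscillation of $\sum_{i\le j}\zeta_iw_i$ on window $\nu$ is therefore
$$
O_P\bigl(\alpha+m^{1/3}N^{-2/5}\bigr)(1+\nu)^{1/4}=o_P(1)(1+\nu)^{1/4}.
$$
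Finally, uniformly in $j$,
$$
z_j=w_j\,a(t_j)+O_P\bigl(m^{-2/3}+m^{1/3}N^{-2/5}\bigr),\qquad a(t)=\frac h\kappa e(t)\bigl(d(t)-e(t)\bigr).
$$
Here $a(1)\sim\frac{3\alpha}{4h}$, and $|a|+|a'|\le C\alpha/h$ on $[\epsilon,1]$. So $a(t_j)$ varies by $O(m^{-1/3})$ on a window, and the bound on $y$ in (i) follows. For bounded $jh$ we obtain $y_j=\frac{3\alpha}{2h}W_j+o_P(1)$, and \eqref{fclt} gives (ii). Lemma \ref{L_forms} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T_main}}

We have $\sigma\ge cN^{-2/3}\gg N^{-1}\ln^7N$. So parts (I) and (II) follow from Theorem \ref{T_coupling}, Proposition \ref{P_jacobi} and \eqref{delta}. The same argument gives the Airy limit for $\cos^2\theta_i(Z_\circ,G)$, for any regular $Z_\circ$, whenever $N,m\to\infty$.

For (III), pass to a subsequence on which $m$ is constant. If the claim failed, then by (II) and the convergence of types theorem, $-\ln\bb_1^{(m)}$ would be distributed as an affine function of $\aa_1$. Both tails of $\aa_1$ decay faster than any exponential \cite[Theorem 1.3]{RRV}. We show that the right tail of $-\ln\bb_1^{(m)}$ does not.

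Regress the first column of an $(N+m)\times N$ Gaussian matrix $\Psi$ on the other columns. The residual sum of squares is $\chi^2_{m+1}$. The coefficient vector $\beta$ is independent of it, and $|\beta|^2$ is distributed as a ratio $\chi^2_{N-1}/\chi^2_{m+2}$ of independent variables. The smallest eigenvalue of $\Psi^*\Psi$ is at most $\chi^2_{m+1}/|\beta|^2$. Letting $N\to\infty$, we get for $t\le1$
$$
\Prob(\bb_1^{(m)}\le t)\ge\Prob(\chi^2_{m+1}\chi^2_{m+2}\le t)\ge c_m\,t^{(m+1)/2},
$$
which is the required contradiction. \qed

\subsection{Proofs of Theorem \ref{T_johansen} and Corollary \ref{C_brownian}}

Let $\lambda_i(\mathcal A,\mathcal B)$ be the $i$th largest eigenvalue of $P_{\mathcal A}P_{\mathcal B}P_{\mathcal A}$. It does not decrease when either subspace is enlarged. We will place Johansen's correlations between two sequences that have the Airy limit.

Let $Z$ be regular. Call a vector \emph{flat} if its projection has squared length $2$ on each invariant plane of $Z$, and squared length $1$ on the invariant line if there is one. A \emph{random flat vector} $u$ has independent, uniformly distributed directions in these subspaces. Its blocks are independent, centered and bounded, and $\E uu^*=I$. Hence for symmetric $Q$,
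\begin{equation}\label{flatvar}
\E u^*Qu=\tr Q,\qquad \operatorname{Var}(u^*Qu)\le C\|Q\|_2^2 .
\end{equation}

\begin{lemma}\label{L_transfer}
Let $g$ be a standard Gaussian vector and $u$ a random flat vector. If a sequence of symmetric matrices $Q$, of any sizes, satisfies $\Prob(g^*Qg<0)\to0$, then $\Prob(u^*Qu<0)\to0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{smallball}
\lim_{t\to0}\ \sup_{n}\ \sup_{|v|=1}\Prob(|\langle u,v\rangle|\le t)=0 .
\end{equation}
Fix a small $\delta>0$. If $v$ has a component of length at least $\delta$ in some plane, condition on the other blocks of $u$; the arcsine law gives the bound $C\sqrt{t/\delta}$. Otherwise, if the planes carry squared length at least $\delta$ in total, the Berry--Esseen theorem gives the bound $C(t+\delta)/\sqrt\delta$. In the remaining case $v$ is close to the invariant line, and $|\langle u,v\rangle|\ge\frac12$ except with probability $C\delta$. Letting $t\to0$ and then $\delta\to0$ proves \eqref{smallball}.

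Normalize $\|Q\|_2=1$. Order the eigenvalues of $Q$ by decreasing modulus, padding with zeros, and let $v_i$ be the eigenvectors. Along a subsequence, the $i$th eigenvalue tends to some $q_i$ for each $i$, and $\tr Q\to a\in[-\infty,\infty]$. By Chebyshev's inequality, $a=-\infty$ is impossible, and $a=+\infty$ gives the claim. For finite $a$, the variable $g^*Qg$ converges in law to
$$
a+\sum_{i\ge1}q_i(g_i^2-1)+\Bigl(2-2\sum_{i\ge1}q_i^2\Bigr)^{1/2}g_0,
$$
with i.i.d.\ standard normal $g_i$. This limit is almost surely nonnegative. So none of its independent summands is unbounded below, which forces $q_i\ge0$ and $\sum q_i^2=1$. Also $a\ge\sum_{i\le M}q_i$ for each $M$, since with positive probability $g_1,\dots,g_M$ are close to $0$ and the centered remainder is nonpositive.

Now split $u^*Qu$ into the contribution of $v_1,\dots,v_M$ and the rest. The first part is at least $q_1\langle u,v_1\rangle^2-o_P(1)$, and $q_1>0$. By \eqref{flatvar}, the rest has a nonnegative limiting mean and variance at most $C\sum_{i>M}q_i^2+o(1)$. Hence for $t>0$,
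$$
\limsup\Prob(u^*Qu<0)\le\sup_{n,v}\Prob\bigl(q_1\langle u,v\rangle^2\le2t\bigr)+Ct^{-2}\sum_{i>M}q_i^2 .
$$
Let $M\to\infty$ and then $t\to0$.
\end{proof}

\begin{proposition}\label{P_stick}
Let $Z$ be regular and $u$ flat. Let $\V$ be a uniformly random $N$-dimensional subspace of $\R^n$, and let $\Y=(I-Z)^{-1}\V$. If $N\to\infty$ and $n-2N\to\infty$, then both
$$
\lambda_i\bigl(\V,(I-Z)^{-1}(\V+\R u)\bigr)\qquad\text{and}\qquad\lambda_i(\V,\Y\cap u^\perp)
$$
have the Airy limit for $k=1$.
\end{proposition}

\begin{proof}
Rotations of the invariant planes, and the sign change of the invariant line, commute with $Z$ and preserve the law of $\V$. So we may take $u$ to be a random flat vector independent of $\V$.

We know that $\lambda_i=\lambda_i(\V,\Y)$ have the Airy limit. Fix a real $\xi$ that is not an atom of any $\aa_i$, and define $x$ by $\logit x=\logit\lambda_++\sigma\xi$. For a subspace $\mathcal B$, the number $\mathcal N(\mathcal B)$ of $i$ with $\lambda_i(\V,\mathcal B)>x$ is the positive index on $\mathcal B$ of the quadratic form
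$$
\beta(y)=|P_\V y|^2-x|y|^2 .
$$
With probability tending to one, $\beta$ is nondegenerate on $\Y$. It suffices to show, for every such $\xi$ and for both modifications $\mathcal B$ of $\Y$, that $\Prob(\mathcal N(\mathcal B)=\mathcal N(\Y))\to1$.

\emph{Adding a direction.} For $w\in\R^n$, subtract from $(I-Z)^{-1}w$ its $\beta$-orthogonal projection on $\Y$. Write the value of $\beta$ on the result as $-w^*Qw$. The matrix $Q$ depends only on $\V$, and
$$
\mathcal N\bigl((I-Z)^{-1}(\V+\R w)\bigr)=\mathcal N(\Y)+\mathbf 1_{w^*Qw<0}.
$$
Take for $w$ an independent Gaussian vector $g$. The left side then lies between $\mathcal N(\Y)$ and the corresponding count for the model in which $\V$ is replaced by $\V+\R g$. That model has dimension $N+1$, so it also has the Airy limit. The two outer counts are ordered integer-valued variables with the same limit law, and so they agree with probability tending to one. Thus $\Prob(g^*Qg<0\mid\V)\to0$ in probability. By Lemma \ref{L_transfer} the same holds with $u$ in place of $g$.

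\emph{Removing a direction.} Let $(y_j)$ be an orthonormal basis of $\Y$ that diagonalizes $\beta$, with $\beta(y_j)=\lambda_j-x$. The vector $y_*=\sum_j\langle u,y_j\rangle y_j/(\lambda_j-x)$ is $\beta$-orthogonal to $\Y\cap u^\perp$. If $\beta(y_*)<0$, then $\mathcal N(\Y\cap u^\perp)=\mathcal N(\Y)$. Now $\beta(y_*)$ is a positive multiple of
\begin{equation}\label{secular}
\sum_j\omega_j\langle u,y_j\rangle^2,\qquad \omega_j=\frac{\sigma\lambda_+(1-\lambda_+)}{\lambda_j-x}.
\end{equation}
The $\omega_j$ converge jointly in law to $1/(\aa_j-\xi)$. As the $\lambda_j$ are ordered, $\max_j|\omega_j|$ and the sum of the positive $\omega_j$ are tight. The form of $\mathcal H$ is almost surely bounded by a multiple of $\|f\|_*^2$ \cite[Lemma 2.5]{RRV}. Comparison with the Airy operator gives $|\aa_j|=O(j^{2/3})$, and so $\sum_j|\omega_j|\to\infty$ in probability. By \eqref{flatvar}, given $\V$ the sum \eqref{secular} has mean $\sum_j\omega_j$ and variance at most $C\max_j|\omega_j|\sum_j|\omega_j|$. It is therefore negative with probability tending to one.
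\end{proof}

\begin{proof}[Proof of Theorem \ref{T_johansen}]
Take $\Lambda=I$, and let $e_t$ be the coordinate vectors of $\R^T$. The vectors $\sqrt T\,\PP e_t$ are flat for $F$, and the vectors $\sqrt T\,e_t$ are flat for $F_-$, because the complex eigenvectors of both operators have entries of constant modulus. If a sequence lies coordinatewise between two sequences with the Airy limit, then it has the Airy limit, as its joint distribution functions are squeezed. We exhibit such bounds in each case.

\emph{Cases (c) and (d).} Let $\V=\spn\PP\mathbf D$, and let $\mathcal B$ be the second span. The vector $z=(X_T-X_0)/T$ is independent of $\PP\mathbf D$. By \eqref{sum},
$$
\PP\mathbf L=(F-I)^{-1}\PP\mathbf D+\PP\mathbf t\,z^*,\qquad (F-I)\PP\mathbf t=-T\,\PP e_T .
$$
The space $\V_-=\{\PP\mathbf Da:a\perp z\}\subset\V$ is uniformly random of dimension $N-1$ in $\mathbf 1^\perp$, and
$$
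(I-F)^{-1}\V_-\subset\mathcal B\subset(I-F)^{-1}(\V+\R\,\PP e_T).
$$
So $\lambda_i(\V,\mathcal B)$ is bounded below by $\lambda_i(\V_-,(I-F)^{-1}\V_-)$, which has the Airy limit by Theorem \ref{T_main}. It is bounded above by the first sequence of Proposition \ref{P_stick}.

\emph{Cases (a) and (b).} Now $\V=\spn\mathbf D$ is uniformly random in $\R^T$. We have
$$
(F_--I)\mathbf L=\mathbf D-e_T(X_0+X_T)^*,\qquad (F_--I)\mathbf 1=-2e_T .
$$
Hence $\mathcal B\subset(I-F_-)^{-1}(\V+\R e_T)$, and Proposition \ref{P_stick} gives the upper bound.

For the lower bound, choose, as a function of $X_T$, a subspace $\mathcal A\subset\R^N$ of dimension $N-2$ orthogonal to $X_0$ and $X_T$. Then $\V_-=\mathbf D\mathcal A=\PP\mathbf D\mathcal A$ lies in $\V$ and is uniformly random in $\mathbf 1^\perp$. For $a\in\mathcal A$, the vector $\mathbf La$ has first coordinate $0$ and cyclic increments $\mathbf Da$, and these two properties determine it. Therefore
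$$
\bigl((I-F)^{-1}\V_-\bigr)\cap(\PP e_1)^\perp\subset\spn\mathbf L\subset\mathcal B .
$$
The second sequence of Proposition \ref{P_stick}, for $\V_-$, gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C_brownian}]
For each $N$ choose $T\ge N^2$ so large that the laws of $(T\lambda_i)_{i\le r}$ and $(\nu_i)_{i\le r}$ are within $1/N$ in the L\'evy--Prokhorov metric. Then $\lambda_+\to0$, and
$$
T\lambda_+=(1+\sqrt2)^2N+O(1),\qquad T\lambda_+\sigma\sim2^{-1/6}(1+\sqrt2)^{4/3}N^{1/3}.
$$
Apply Theorem \ref{T_johansen} along this sequence and use \eqref{delta}.
\end{proof}

\end{document}
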